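\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal C}
\newcommand{\g}{\mathbf g}
\newcommand{\x}{\mathbf x}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\D}{\mathbf D}
\newcommand{\G}{\mathbf G}
\newcommand{\Hb}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\K}{\mathbf K}
\newcommand{\M}{\mathbf M}
\newcommand{\N}{\mathbf N}
\newcommand{\Q}{\mathbf Q}
\newcommand{\U}{\mathbf U}
\newcommand{\V}{\mathbf V}
\newcommand{\0}{\mathbf 0}
\newcommand{\1}{\mathbf 1}
\newcommand{\diag}{\mathrm{diag}}

\title{A short proof of the optimality of product designs in heteroscedastic models with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

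\begin{document}
\maketitle

\begin{abstract}
Experiments that compare treatments often involve covariates, and the error variance may differ between the treatments. The main theorem of \cite{Rosa19} states that, for estimating treatment contrasts together with functions of the covariate effects, an optimal design can be chosen in product form under any eigenvalue-based information function. We derive this theorem from one decomposition of a sum of squares. The proof needs no Schur complements, no inverses of partitioned matrices and no formula for the information matrix of a product design, and it covers rank-deficient systems at the same time. It also repairs the original argument: the covariate marginal must be weighted by the efficiencies of the treatments. An example shows that the original lemma, which uses the ordinary marginal, is false.
\end{abstract}

\section{Introduction}

When a response is the sum of a treatment effect and of covariate effects, it is natural to choose the treatments and the covariates independently, that is, to use a product design. Optimality of such designs in homoscedastic additive models is treated by \cite{Schwabe}; see also \cite{RosaHarman} for treatment contrasts under nuisance effects. Heteroscedastic multi-factor models were considered by \cite{RodriguezOrtiz} and \cite{GrasshoffEA}. For variances that depend on the treatment, $D$-optimal designs were found by \cite{Atkinson} for two treatments and by \cite{WangAi} for any number of treatments.

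\citet[Theorem 1]{Rosa19} extended the optimality of product designs in this model to all eigenvalue-based information functions. His argument, the only one we know of in this generality, has three parts. First, the information matrix of a product design is calculated from a partitioned generalized inverse. Second, a sign change, taken from the proof of Lemma 3.1 of \cite{Schwabe}, removes the off-diagonal blocks of the information matrix of an arbitrary design. Third, another partitioned inverse is used to compare the result with the product of the marginals of that design. The last comparison is not valid for unequal variances.

We keep the sign change and replace the other two parts by a single identity, \eqref{eKey} below, which compares the two designs without calculating either information matrix. The remaining tools are classical: the Gauss--Markov theorem, for which we include a proof, and the centering of the effects of one factor, familiar from additive models (cf.\ \cite{Schwabe}). Section \ref{sProd} contains the proof, followed by the construction of $\Phi_p$-optimal designs. Section \ref{sExamples} shows why the ordinary marginals cannot be used.

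\subsection{Notation}

We write $\C(\B)$, $\B^-$ and $\B^+$ for the column space, a generalized inverse and the Moore--Penrose inverse of a matrix $\B$. The symbols $\1$, $\I$ and $\diag(\cdot,\cdot)$ stand for a vector of ones, an identity matrix and a block diagonal matrix, and $\succeq$ is the Loewner order. Stacked column vectors are written as $(\x_1,\x_2)$.

\subsection{The model}

A trial with treatment $i\in\{1,\ldots,v_1\}$ and covariates $k\in\{1,\ldots,d\}$ yields
\begin{equation}\label{eModel}
y(i,k)=\tau_i+\mu+\g^T(k)\beta+\varepsilon(i,k).
\end{equation}
The errors are centered and uncorrelated, with variances $\sigma^2/\lambda_i$ for known efficiencies $\lambda_i>0$. A design $\xi$ is a probability measure on the pairs $(i,k)$. Its moment matrix $\M(\xi)$ is the matrix of the following quadratic form in $\theta=(\tau,\mu,\beta)$:
$$
q_\xi(\theta)=\theta^T\M(\xi)\theta=\sum_{i,k}\lambda_i\,\xi(i,k)\big(\tau_i+\mu+\g^T(k)\beta\big)^2 .
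$$
The system of interest is $\A^T\theta=(\Q_1^T\tau,\K^T\beta)$, where $\Q_1^T\1=\0$. The ranks of $\Q_1$ and $\K$ are arbitrary. A design is \emph{feasible} if $\C(\A)\subseteq\C(\M(\xi))$ or, equivalently, if $q_\xi(\theta)=0$ implies $\A^T\theta=\0$. Its information matrix is then $\N_\A(\xi)=(\A^T\M^-(\xi)\A)^+$, and a design is $\Phi$-optimal if it maximizes $\Phi(\N_\A(\xi))$ over the feasible designs.

An information function $\Phi$ is a nonnegative, concave, positively homogeneous, nonconstant and upper semicontinuous function of a nonnegative definite matrix (\cite{puk}, Chapter 5). It is isotonic, since $\Phi(\B+\B')\ge\Phi(\B)+\Phi(\B')\ge\Phi(\B)$ for $\B,\B'\succeq\0$. It is \emph{eigenvalue based} if its value is determined by the eigenvalues of its argument. Kiefer's criterion $\Phi_p$, $p\in[-\infty,0]$, is the power mean of order $p$ of the eigenvalues.

If $\A$ is rank deficient, the zero eigenvalues forced by $\A$ are discarded as usual: $\Phi(\B)$ stands for $\Phi(\U^T\B\U)$, where the columns of $\U$ form an orthonormal basis of $\C(\A^T)$. In either case, $\Phi$ is concave, isotonic and eigenvalue based on the matrices $\B\succeq\0$ with $\C(\B)\subseteq\C(\A^T)$. We use no other property of $\Phi$.

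\subsection{Marginal models}

Let $w$ and $\alpha$ be probability measures on the treatments and on the covariates, and put $L=L(w)=\sum_i\lambda_iw_i$. These are designs for the heteroscedastic model with mean $\tau_i$ and for the homoscedastic model with mean $\mu+\g^T(k)\beta$. Their moment matrices $\M_1(w)$ and $\M_2(\alpha)$ have the quadratic forms
$$
q_w(\tau)=\sum_i\lambda_iw_i\tau_i^2,\qquad
q_\alpha(\mu,\beta)=\sum_k\alpha_k\big(\mu+\g^T(k)\beta\big)^2 .
$$
Feasibility and the information matrices $\N_{\Q_1}(w)$ for $\Q_1^T\tau$ and $\N_\K(\alpha)$ for $\K^T\beta$ are defined as above.

To a design $\xi$ in \eqref{eModel} we attach its treatment marginal $w$ and its \emph{weighted} covariate marginal $\tilde\alpha$,
$$
w_i=\sum_k\xi(i,k),\qquad \tilde\alpha_k=\frac1L\sum_i\lambda_i\,\xi(i,k).
$$
Both sum to one, and they are chosen so that
\begin{equation}\label{eMarg}
q_\xi(\tau,0,\0)=q_w(\tau),\qquad q_\xi(\0,\mu,\beta)=L\,q_{\tilde\alpha}(\mu,\beta).
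\end{equation}

\section{Optimal product designs}\label{sProd}

We start with a standard form of the Gauss--Markov theorem, valid in any linear model (cf.\ \cite{puk}, Chapter 3).

\begin{proposition}\label{pGM}
Let $\xi$ be feasible and $\N=\N_\A(\xi)$. Then $\C(\N)=\C(\A^T)$, and for every $\x$ in this space,
$$
\x^T\N\x=\min\{q_\xi(\theta):\A^T\theta=\x\}.
$$
\end{proposition}

\begin{proof}
Write $\M=\M(\xi)$ and $\A=\M\Hb$. The matrix $\V=\A^T\M^-\A=\Hb^T\M\Hb=\A^T\Hb$ has column space $\C(\Hb^T\M)=\C(\A^T)$, and so does $\N=\V^+$. Hence $\theta_0=\Hb\N\x$ satisfies $\A^T\theta_0=\x$ and $\M\theta_0=\A\N\x$. If $\A^T\delta=\0$, then $\delta^T\M\theta_0=0$, and so $q_\xi(\theta_0+\delta)=\x^T\N\x+q_\xi(\delta)$.
\end{proof}

The product design $w\otimes\alpha$ gives weight $w_i\alpha_k$ to $(i,k)$. Let $\bar\tau=L^{-1}\sum_i\lambda_iw_i\tau_i$, and write the mean response as $(\tau_i-\bar\tau)+(\mu+\bar\tau+\g^T(k)\beta)$. When its square is summed with the weights $\lambda_iw_i\alpha_k$, the cross term vanishes because $\sum_i\lambda_iw_i(\tau_i-\bar\tau)=0$. Thus
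\begin{equation}\label{eSplit}
q_{w\otimes\alpha}(\theta)=q_w(\tau-\bar\tau\1)+L\,q_\alpha(\mu+\bar\tau,\beta).
\end{equation}

\begin{lemma}\label{lMain}
Let $\xi$ be feasible, and let $\N_{11}$ and $\N_{22}$ be the diagonal blocks of $\N_\A(\xi)$ that correspond to $\Q_1^T\tau$ and $\K^T\beta$. Then $w\otimes\tilde\alpha$ is feasible and
$$
\N_\A(w\otimes\tilde\alpha)\succeq\diag(\N_{11},\N_{22}).
$$
\end{lemma}

\begin{proof}
Take any $\theta$ and let $\A^T\theta=(\x_1,\x_2)$. By \eqref{eSplit} and \eqref{eMarg},
\begin{equation}\label{eKey}
q_{w\otimes\tilde\alpha}(\theta)=q_\xi(\tau-\bar\tau\1,0,\0)+q_\xi(\0,\mu+\bar\tau,\beta).
\end{equation}
Since $\Q_1^T\1=\0$, the matrix $\A^T$ maps the two arguments on the right to $(\x_1,\0)$ and $(\0,\x_2)$. If the left side is zero, both terms vanish, and the feasibility of $\xi$ gives $(\x_1,\x_2)=\0$. So $w\otimes\tilde\alpha$ is feasible. By Proposition \ref{pGM}, the right side is at least $\x_1^T\N_{11}\x_1+\x_2^T\N_{22}\x_2$. Minimizing the left side with $\A^T\theta$ fixed proves the inequality on $\C(\A^T)=\C(\Q_1^T)\times\C(\K^T)$, which contains the column spaces of both matrices.
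\end{proof}

The last assertion of the following theorem is Theorem 1 of \cite{Rosa19}.

\begin{theorem}\label{tMain}
Let $\Phi$ be an eigenvalue-based information function. Every feasible design $\xi$ satisfies $\Phi(\N_\A(w\otimes\tilde\alpha))\ge\Phi(\N_\A(\xi))$. In particular, whenever model \eqref{eModel} admits a $\Phi$-optimal design for $\A^T\theta$, it admits one of product form.
\end{theorem}

\begin{proof}
Let $\N=\N_\A(\xi)$ and $\D=\diag(-\I,\I)$, partitioned like $\N$. The matrix $\D$ is orthogonal and preserves $\C(\A^T)$, so $\Phi(\D\N\D)=\Phi(\N)$. Moreover, $\diag(\N_{11},\N_{22})=\frac12(\N+\D\N\D)$. By Lemma \ref{lMain}, isotonicity and concavity,
\[
\Phi(\N_\A(w\otimes\tilde\alpha))\ge\Phi\big(\tfrac12(\N+\D\N\D)\big)\ge\Phi(\N).\qedhere
\]
\end{proof}

This completes the proof of the main result. The same identities also give the two-step construction of $\Phi_p$-optimal designs (\cite{Rosa19}, Proposition 1 and Theorem 2).

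\begin{theorem}\label{tPhip}
(i) The design $w\otimes\alpha$ is feasible if and only if $w$ and $\alpha$ are, and then
\begin{equation}\label{eInf}
\N_\A(w\otimes\alpha)=\diag\big(\N_{\Q_1}(w),\,L(w)\N_\K(\alpha)\big).
\end{equation}
(ii) Let $p\in[-\infty,0]$. If $\alpha^*$ maximizes $\Phi_p(\N_\K(\alpha))$ over the feasible $\alpha$, and $w^*$ maximizes $\Phi_p(\N_\A(w\otimes\alpha^*))$ over the feasible $w$, then $w^*\otimes\alpha^*$ is $\Phi_p$-optimal among all designs.
\end{theorem}

\begin{proof}
(i) The weighted covariate marginal of $w\otimes\alpha$ is $\alpha$. So the ``only if'' part follows from \eqref{eMarg}, and the ``if'' part from \eqref{eSplit}. Now minimize \eqref{eSplit} with $\Q_1^T\tau$ and $\K^T\beta$ fixed. The two terms can be minimized separately, because $\mu$ is free and absorbs $\bar\tau$. The first term has the same minimum as $q_w(\tau)$, because $q_w(\tau-\bar\tau\1)=\min_c q_w(\tau-c\1)$ and $\Q_1^T\1=\0$. Proposition \ref{pGM}, applied in each of the three models, gives \eqref{eInf}.

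(ii) By Theorem \ref{tMain}, only feasible product designs need to be considered. For fixed $w$, the power mean of the positive eigenvalues of \eqref{eInf} is a nondecreasing function of $\Phi_p(\N_\K(\alpha))$. Hence
\[
\Phi_p(\N_\A(w\otimes\alpha))\le\Phi_p(\N_\A(w\otimes\alpha^*))\le\Phi_p(\N_\A(w^*\otimes\alpha^*)).\qedhere
\]
\end{proof}

\paragraph{Remark}
The optimal non-product designs of \citet[Theorem 3]{Rosa19} are the solutions $\xi$ of $\M(\xi)\G\A=\A$, where $\G=\diag(\M_1^{-1}(w^*),L(w^*)^{-1}\M_2^-(\alpha^*))$ and $w^*\otimes\alpha^*$ is optimal with all $w_i^*>0$. That result is unaffected by the change of marginal. Any solution is feasible, and the choice $\Hb=\G\A$ in the proof of Proposition \ref{pGM} gives $\N_\A(\xi)=(\A^T\G\A)^+$, which equals $\N_\A(w^*\otimes\alpha^*)$ by \eqref{eInf}.

\section{Examples}\label{sExamples}

Lemma 1 of \cite{Rosa19} asserts the inequality of Theorem \ref{tMain} with the ordinary marginal $\alpha_k=\sum_i\xi(i,k)$ in place of $\tilde\alpha_k$. The two marginals agree if the variances are equal. Otherwise, the assertion can fail.

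\begin{example}
Let $v_1=d=2$, $\lambda=(7,1)$, $g(1)=-1$, $g(2)=1$ and $\A^T\theta=(\tau_2-\tau_1,\beta)$. Take
$$
\xi(1,1)=\xi(1,2)=\tfrac14,\qquad \xi(2,1)=0,\qquad \xi(2,2)=\tfrac12 .
$$
Then $w=(\frac12,\frac12)$, $L=4$, $\alpha=(\frac14,\frac34)$ and $\tilde\alpha=(\frac7{16},\frac9{16})$. In this setting the minimum in Proposition \ref{pGM} is over the constant term only. So the information matrix is $L$ times the covariance matrix of the indicator of $i=2$ and of $g(k)$ under the probabilities $\lambda_i\xi(i,k)/L$. We obtain
$$
\N_\A(\xi)=\frac7{16}\begin{bmatrix}1&1\\1&9\end{bmatrix},\quad
\N_\A(w\otimes\alpha)=\begin{bmatrix}\frac7{16}&0\\0&3\end{bmatrix},\quad
\N_\A(w\otimes\tilde\alpha)=\frac7{16}\begin{bmatrix}1&0\\0&9\end{bmatrix},
$$
with determinants $392/256$, $336/256$ and $441/256$. Under the $D$-criterion, the product of the ordinary marginals is strictly worse than $\xi$, while $w\otimes\tilde\alpha$ is strictly better. Our Lemma \ref{lMain} holds here with equality.
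\end{example}

\begin{example}
The failure also occurs for optimal designs. Table 2 of \cite{Rosa19} lists a numerically computed $A$-optimal design for $\lambda=(9,1,1)$, three covariates in $[-1,1]$ and $\K=\I$. Under its ordinary marginal $\alpha$, the first two covariates have correlation about $0.68$. Their variances are at most one, as is that of the third, so the trace of $\N_\K^{-1}(\alpha)$ exceeds the value $3$ attained by the full factorial. By \eqref{eInf}, $w\otimes\alpha$ is not $A$-optimal. Under $\tilde\alpha$, the same correlation is zero up to rounding.
\end{example}

\section{Discussion}

Identity \eqref{eKey} explains why product designs suffice. Under $w\otimes\tilde\alpha$, each of the two groups of parameters of interest is estimated at least as well as it would be under $\xi$ if the other group were known. The sign change then shows that discarding the off-diagonal blocks does no harm; this step is the pinching inequality of matrix analysis (cf.\ \cite{Bhatia}). The dominating design does not depend on $\Phi$, $\Q_1$ or $\K$.

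The passage from $\xi$ to $w\otimes\tilde\alpha$ preserves the treatment proportions, so Theorem \ref{tMain} remains true under any constraints on them. It need not preserve the covariate proportions. If both marginals are prescribed, Example 1 shows that the product design can be suboptimal.

\begin{thebibliography}{99}

\bibitem[Atkinson(2015)]{Atkinson}
A.~C. Atkinson. Optimum designs for two treatments with unequal variances in the presence of covariates. \emph{Biometrika}, 102:494--499, 2015.

\bibitem[Bhatia(1997)]{Bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, New York, 1997.

\bibitem[Gra{\ss}hoff et~al.(2007)]{GrasshoffEA}
U.~Gra{\ss}hoff, H.~Gro{\ss}mann, H.~Holling and R.~Schwabe. Design optimality in multi-factor generalized linear models in the presence of an unrestricted quantitative factor. \emph{Journal of Statistical Planning and Inference}, 137:3882--3893, 2007.

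\bibitem[Pukelsheim(1993)]{puk}
F.~Pukelsheim. \emph{Optimal Design of Experiments}. Wiley, New York, 1993.

\bibitem[Rodr\'iguez and Ortiz(2005)]{RodriguezOrtiz}
C.~Rodr\'iguez and I.~Ortiz. $D$-optimum designs in multi-factor models with heteroscedastic errors. \emph{Journal of Statistical Planning and Inference}, 128:623--631, 2005.

\bibitem[Rosa(2019)]{Rosa19}
S.~Rosa. Optimal experimental designs for treatment contrasts in heteroscedastic models with covariates. arXiv:1907.04044, July 2019.

\bibitem[Rosa and Harman(2016)]{RosaHarman}
S.~Rosa and R.~Harman. Optimal approximate designs for estimating treatment contrasts resistant to nuisance effects. \emph{Statistical Papers}, 57:1077--1106, 2016. arXiv:1504.06079.

\bibitem[Schwabe(1996)]{Schwabe}
R.~Schwabe. \emph{Optimum Designs for Multi-Factor Models}. Springer, New York, 1996; and Optimal designs for additive linear models. \emph{Statistics}, 27:267--278, 1996. (The lemma number is as quoted by Rosa, 2019.)

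\bibitem[Wang and Ai(2016)]{WangAi}
Y.~Wang and M.~Ai. Optimal designs for multiple treatments with unequal variances. \emph{Journal of Statistical Planning and Inference}, 171:175--183, 2016.

\end{thebibliography}

\end{document}
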